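\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{times,amsmath,amssymb,amsthm,bm,tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Pn}{\widehat{\mathbb{P}}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\va}{\bm{a}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vz}{\bm{z}}
\newcommand{\mI}{\bm{I}}
\newcommand{\mJ}{\bm{J}}
\newcommand{\mP}{\bm{P}}
\newcommand{\mW}{\bm{W}}

\title{One Invariant Region: A Short Proof That ReLU Networks\\ Learn Linear Models When Both Layers Are Trained}
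\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tinaz, Xie and Soltanolkotabi showed that gradient descent on both layers of a two-unit ReLU network, started from small random weights, recovers a linear target on $\R^d$ at a linear rate from $O(d)$ Gaussian samples. We give a short, self-contained proof of their theorem. The two units interact only on the inputs that activate both, so along the trajectory each unit trains almost like a linear network. After an initial stretch of approximate power iteration, the weights lie in a region that gradient descent cannot leave. The estimates that prove this invariance also give the growth of the weights and the contraction of the error. The proof uses no formula for the population loss, no Hessian and no Polyak--{\L}ojasiewicz inequality. It also removes the logarithmic factor from the condition on the step size.
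\end{abstract}

\section{Introduction}
\subsection{Motivation}
A linear function is the difference of two ReLUs. Whether gradient descent (GD) finds this representation is a basic test for any theory of end-to-end training: both layers move, the loss is not smooth, and there is a continuum of suboptimal stationary points. Tinaz, Xie and Soltanolkotabi \cite{TXS} proved that GD does find it, from a number of samples proportional to the dimension.

Their argument follows the iterates through alignment, growth and local refinement. The last of these phases works with the population loss. It needs the full Hessian, a smoothness bound, a Polyak--{\L}ojasiewicz (PL) inequality, and a lower bound on the loss in terms of the parameter error. The proofs of the last two end by inspecting a plot. Further lemmas keep the angles and norms under control. This suggests the following question.

\begin{tcolorbox}
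\noindent\textit{Can convergence be read directly from the update rule, without studying the geometry of the loss?}
\end{tcolorbox}

We show that it can.
\begin{itemize}
\item We prove the main theorem of \cite{TXS} with the same algorithm, initialization, order of sample size, form of success probability, burn-in time and rate.
\item One lemma about one step of GD (Lemma~\ref{lem:stable}) replaces the separate analyses of angles, norms, imbalance, growth and refinement. It rests on four identities obtained by multiplying out the update.
\item The concentration bound that we need follows in a few lines from the classical Vapnik--Chervonenkis inequality. The only results we quote are three textbook facts, stated in Appendix~\ref{app:facts}.
\item The normalized step size may be a constant, however small the initialization is.
\end{itemize}

\subsection{Problem Formulation}\label{sec:setup}
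\noindent\textbf{Data Model} -- The inputs $\vx_1,\dots,\vx_n$ are independent $\mathcal N(\bm 0,\mI_d)$ vectors. Their labels are $y_i=\va^T\vx_i$ for a fixed nonzero $\va\in\R^d$.

\medskip
\noindent\textbf{Network Model} -- With $\phi(t)=\max(t,0)$, the predictor is
\[
f(\vx)=v_1\phi(\vw_1^T\vx)-v_2\phi(\vw_2^T\vx).
\]
Put $\mW=[\vw_1,\vw_2]^T$ and $\mW^*=[\va,-\va]^T$. We measure the error by
\[
\err=\norm{\operatorname{diag}(v_1,v_2)\mW-\mW^*}_F^2=\norm{v_1\vw_1-\va}^2+\norm{v_2\vw_2+\va}^2 .
\]

\noindent\textbf{Training Loss} -- GD with step size $\mu$ updates $v_1,v_2,\vw_1,\vw_2$ simultaneously, using the gradient of
\[
\widehat{\mathcal L}=\frac1{2n}\sum_{i=1}^n\bigl(f(\vx_i)-y_i\bigr)^2 .
\]
The same samples are used at every step. Any convention $\phi'(0)\in[0,1]$ is allowed.

\section{Landscape Analysis: Where do the two ReLUs interact?}
The population loss is stationary whenever $v_1,v_2>0$, $v_1\vw_1=(t+1)\va$ and $v_2\vw_2=t\va$ with $t>0$ or $t<-1$ \cite[Theorem~1]{TXS}. Our proof does not use this fact, but it shows where the difficulty lies. At these points the two units are active on the same halfspace. At the optimum they are active on opposite halfspaces.

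Now the gradient of the first unit involves only the inputs on which that unit is active. On those inputs,
\[
f(\vx)-\va^T\vx=(v_1\vw_1-\va)^T\vx-v_2\phi(\vw_2^T\vx).
\]
The first term is the residual of the linear model $\vx\mapsto v_1\vw_1^T\vx$. The second vanishes outside the wedge on which both units are active. If this wedge has opening angle $\theta$, then its probability is of order $\theta$, and the second unit's output on it is typically of order $\theta v_2\norm{\vw_2}$. So the interaction has size about $\theta^2v_2\norm{\vw_2}$. It is negligible at the start because the weights are small, and later because the wedge is thin. Lemma~\ref{lem:interaction} makes this estimate precise for the empirical gradient.

\section{Main Result: Convergence with a Constant Step Size}
\begin{theorem}[Convergence of GD]\label{thm:main}
There are numerical constants $\mu_0,c,C>0$ and $\sigma_0\in(0,1/e]$ with the following property. In the setting of Section~\ref{sec:setup}, let $n\ge Cd$, let $0<\sigma\le\sigma_0\sqrt{\norm{\va}}$, and let $\mu=\bar\mu/\norm{\va}$ with $0<\bar\mu\le\mu_0$. For $j=1,2$, initialize
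\[
\vw_j^{(0)}\sim\mathcal N\Bigl(\bm 0,\frac{\sigma^2}{d}\mI_d\Bigr),\qquad
v_j^{(0)}=\frac{\sigma}{\sqrt d}\,\xi_j,\quad\text{where }\xi_j\ge0,\ \xi_j^2\sim\chi^2_d .
\]
Put $T=\bigl\lceil \frac{14}{\bar\mu}\ln\bigl(\sqrt{\norm{\va}}/\sigma\bigr)\bigr\rceil$. With probability at least $1-Ce^{-cd}$, we have $\err^{(T)}\le4\norm{\va}^2$ and
\[
\err^{(\tau)}\le\Bigl(1-\frac{\bar\mu}{8}\Bigr)^{\tau-T}\err^{(T)}\qquad\text{for all }\tau\ge T .
\]
\end{theorem}

This contains \cite[Theorem~2]{TXS}, with $c'=14$ and $\tilde c=1$ in the notation used there. That theorem assumes $\bar\mu\le\mu_0/\ln(\sqrt{\norm{\va}}/\sigma)$, which implies our condition because the logarithm is at least one. We make no attempt to optimize the constants. The proof is completed in Appendix~\ref{app:main}.

\section{Related Work}
\noindent\textbf{Linear targets and two-unit networks:} The closest work is \cite{TXS}, and we know of no other proof of its theorem. We keep three of its ideas: the units align while they are still small; the imbalance between the layers drifts by an amount quadratic in the gradient; and the sampling error in the gradient shrinks with the parameter error. What we add is the invariant region \eqref{eq:region} and the direct proof that $\err$ decreases in it.

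Tsikouras et al.\ \cite{TPIHM} study stochastic GD for a linear target at every width. They reach accuracy $O(\delta)$ at a finite time from $\widetilde O(d/\delta^2)$ samples, with the initialization and step size depending on $\delta$. This does not give exact recovery from $O(d)$ samples. Their first phase uses the same growing and decaying modes as our Lemma~\ref{lem:align}, and they also exploit the small overlap between units of opposite sign. Li et al.\ \cite{LLWW} analyze population gradient flow on the hidden weights when the target is a sum of two ReLUs at an angle of at most $\pi/2$.

\medskip
\noindent\textbf{Linear networks and matrix factorization:} Symmetry of the data is known to make ReLU-type networks behave like linear ones \cite{LLWA,ZSL}. Several of our tools come from the linear theory. GD on the factors acts as preconditioned GD on their product \cite{ACH}. Gradient flow conserves the imbalance \cite{DHL}. The difference of the two factors is a useful coordinate \cite{YD}. GD from a small initialization begins as a power iteration \cite{SS}.

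\medskip
\noindent\textbf{Uniform concentration:} Condition \eqref{eq:data} below is essentially the weight distribution condition of Hand and Voroninski \cite{HV}. It was established for $n\ge Cd$ by Daskalakis, Rohatgi and Zampetakis \cite{DRZ}, and in \cite{TXS} by chaining and Bousquet's inequality. Both give a better dependence on the accuracy than we do. We need only a fixed accuracy, and for this we adapt an argument of Koltchinskii and Mendelson \cite{KM}, who integrate Vapnik--Chervonenkis bounds over level sets to bound a smallest singular value.

\section{Overview and Key Ideas of the Proof}
The proof has four lemmas. The first compares the gradient with that of two separate linear networks. The second exhibits an invariant region in which the weights grow and the error decreases. The third shows that GD enters this region. These three are deterministic, and the fourth shows that their hypotheses hold with high probability. All four are proved in Appendix~\ref{app:lemmas}.

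\subsection{Notation}\label{sec:notation}
Divide $\va$ by $\norm{\va}$, and divide the weights and $\sigma$ by $\sqrt{\norm{\va}}$. The rescaled iterates are those of GD with step size $\bar\mu$, and $\err$ is divided by $\norm{\va}^2$. We therefore assume $\norm{\va}=1$. We also assume $d\ge2$, since for large $C$ the theorem is vacuous at $d=1$.

\emph{From now on we replace $\vw_2$ by $-\vw_2$}, which does not change its initial law. Both units then have the target $\va$:
\[
f(\vx)=v_1\phi(\vw_1^T\vx)-v_2\phi(-\vw_2^T\vx),\qquad
\vh_j:=v_j\vw_j-\va,\qquad \err=\norm{\vh_1}^2+\norm{\vh_2}^2 .
\]
Write $\En$ and $\Pn$ for averages and frequencies over the sample, and $\E$ and $\Pb$ for their Gaussian counterparts. Put $r(\vx)=f(\vx)-\va^T\vx$ and
\[
\eta=\bar\mu/2,\qquad
\vg_1=2\,\En\bigl[r(\vx)\phi'(\vw_1^T\vx)\vx\bigr],\qquad
\vg_2=2\,\En\bigl[r(\vx)\phi'(-\vw_2^T\vx)\vx\bigr].
\]
A superscript $+$ denotes the next iterate. Since $\phi(t)=t\phi'(t)$, one step of GD is
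\begin{equation}\label{eq:gd}
\vw_j^+=\vw_j-\eta v_j\vg_j,\qquad v_j^+=v_j-\eta\,\vw_j^T\vg_j .
\end{equation}
We track the departure from linear dynamics, the misalignment and the imbalance:
\[
\ve_j=\vg_j-\vh_j,\qquad \vq_j=\vw_j-v_j\va,\qquad b_j=\norm{\vw_j}^2-v_j^2 .
\]

There is one small parameter, $\kappa\in(0,1/10]$. The symbol $O(t)$ denotes a quantity whose norm is at most $t$ times an absolute constant, \emph{independent of $\kappa$}. We fix $\kappa$ to be a numerical constant small enough for the finitely many inequalities in the proofs, and set
\[
\mu_0=\sigma_0=\varepsilon:=\kappa^3,\qquad\text{so that}\quad \eta,\sigma\le\kappa^3 .
\]
Lemmas~\ref{lem:interaction}--\ref{lem:align} assume the following conditions on the data and the initialization. Halfspaces may be open or closed, and the matrix norm is the operator norm.
\begin{align}
&\bigl\lVert\En[\one_A\vx\vx^T]-\E[\one_A\vx\vx^T]\bigr\rVert\le\varepsilon/2
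&&\text{for every intersection $A$ of two halfspaces},\label{eq:data}\\
&\bigl\lVert(\vw_j^{(0)},v_j^{(0)})/\sigma-(\vz_j,1)\bigr\rVert\le\varepsilon
&&\text{for some unit vectors $\vz_j\perp\va$, $j=1,2$}.\label{eq:init}
\end{align}

\subsection{Controlling the interaction term}
\begin{lemma}[Interaction bound]\label{lem:interaction}
Suppose that $v_1,v_2>0$ and $\vw_1,\vw_2\ne\bm 0$. Let $\theta$ be the angle between $\vw_1$ and $\vw_2$. Then for $j=1,2$,
\[
\norm{\ve_j}\le\varepsilon\norm{\vh_j}+(\theta+\varepsilon)\,\theta\,v_{3-j}\norm{\vw_{3-j}} .
\]
\end{lemma}
The quadratic dependence on $\theta$ is what we need. A misalignment of order $\kappa$ perturbs the dynamics only by order $\kappa^2$.

\subsection{Stability, Growth and Contraction}
Let $\reg$ be the set of weights that satisfy, for $j=1,2$,
\begin{equation}\label{eq:region}
v_j>0,\qquad \norm{\vq_j}\le\kappa v_j,\qquad \err+|b_j|/\kappa^2\le4 .
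\end{equation}
The second condition places $(\vw_j,v_j)$ in a thin cone around $(\va,1)$. The third allows the imbalance to increase as long as the error decreases enough to pay for it. We therefore never sum the drift of the imbalance over time, which is the step that causes the logarithm in the step size of \cite{TXS}.

\begin{lemma}[Invariant region]\label{lem:stable}
A step of GD maps $\reg$ into $\reg$. Moreover, on $\reg$,
\[
v_j^+\ge\Bigl(1+\frac\eta4\Bigr)\min\Bigl(v_j,\frac12\Bigr)
\qquad\text{and}\qquad
\err^+\le\err-\eta S,\quad\text{where } S=v_1^2\norm{\vh_1}^2+v_2^2\norm{\vh_2}^2 .
\]
\end{lemma}
The lemma does not require the two units to have comparable sizes.

\subsection{Overview of the \emph{Alignment} Phase}
While the weights are small, $\vg_j$ is close to $-\va$. The update \eqref{eq:gd} is then close to a linear map whose top eigenvector is $(\va,1)$, the axis of our cone.

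\begin{lemma}[Entering the region]\label{lem:align}
There is a time $T_0\le\frac2\eta\ln\frac1\sigma$ at which the weights lie in $\reg$ and $v_1,v_2\ge\sigma$.
\end{lemma}

\subsection{Uniform Concentration}
Condition \eqref{eq:data} covers all pairs of halfspaces at once, so it applies to iterates that depend on the sample.

\begin{lemma}[Data and initialization]\label{lem:conc}
There are $c,C>0$, depending only on $\varepsilon$, such that for $n\ge Cd$ conditions \eqref{eq:data} and \eqref{eq:init} hold with probability at least $1-Ce^{-cd}$.
\end{lemma}

\appendix
\section{Useful Calculations}
\subsection{One Step of Gradient Descent}
Drop the index $j$ and put $\mP=v^2\mI+\vw\vw^T$. The update \eqref{eq:gd} gives four exact identities:
\begin{align}
v^+&=(1+\eta-\eta v^2)\,v+\eta\,(\va^T\vq-vb-\vw^T\ve),\label{eq:v}\\
\vq^+&=\bigl((1-\eta v^2)\mI-\eta\,\va\va^T\bigr)\vq+\eta\,\bigl(vb\,\va+(\vw^T\ve)\va-v\ve\bigr),\label{eq:q}\\
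\vh^+&=\vh-\eta\mP\vg+\eta^2v\,(\vw^T\vg)\,\vg,\label{eq:h}\\
b^+&=b+\eta^2\bigl(v^2\norm{\vg}^2-(\vw^T\vg)^2\bigr).\label{eq:b}
\end{align}
For \eqref{eq:v}, substitute $\vg=v\vw-\va+\ve$, $\va^T\vw=v+\va^T\vq$ and $\norm{\vw}^2=v^2+b$. For \eqref{eq:q}, subtract $v^+\va$ from $\vw^+=(1-\eta v^2)\vw+\eta v\va-\eta v\ve$. The last two are the expansions of $v^+\vw^+-\va$ and $\norm{\vw^+}^2-(v^+)^2$.

\subsection{Standard Probability Bounds}\label{app:facts}
\begin{enumerate}
\item[(F1)] If a family $\mathcal B$ of sets cuts out at most $N$ subsets from any $n$ points, then $\sup_{B\in\mathcal B}|\Pn(B)-\Pb(B)|\le t$ except with probability $8Ne^{-nt^2/32}$. For $n>2(d+1)$, affine halfspaces in $\R^d$ cut out at most $(en/(d+1))^{d+1}$ subsets \cite[Theorem~12.5 and Chapter~13]{DGL}.
\item[(F2)] An $n\times d$ matrix of independent standard Gaussians has norm at most $\sqrt n+\sqrt d+t$ except with probability $e^{-t^2/2}$ \cite[Theorem~II.13]{DS}.
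\item[(F3)] For $0<t<1$, we have $\Pb(|\chi_k^2/k-1|\ge t)\le2e^{-kt^2/8}$ and $\Pb(|\mathcal N(0,1/k)|\ge t)\le2e^{-kt^2/2}$ \cite[Chapter~2]{Wai}.
\end{enumerate}

\section{Proof of Key Lemmas}\label{app:lemmas}
\subsection{Proof of the Interaction Bound (Lemma~\ref{lem:interaction})}
Wherever $\phi'(\vw_1^T\vx)\ne0$, we have $r(\vx)=\vh_1^T\vx-v_2\phi(-\vw_2^T\vx)$. Hence
\begin{equation}\label{eq:e}
\ve_1=\Bigl(2\,\En\bigl[\phi'(\vw_1^T\vx)\vx\vx^T\bigr]-\mI\Bigr)\vh_1
-2v_2\,\En\bigl[\phi'(\vw_1^T\vx)\phi(-\vw_2^T\vx)\vx\bigr].
\end{equation}
In the semidefinite order, $\En[\phi'(\vw_1^T\vx)\vx\vx^T]$ lies between the matrices $\En[\one_H\vx\vx^T]$ for $H=\{\vw_1^T\vx>0\}$ and $H=\{\vw_1^T\vx\ge0\}$. For both halfspaces, the symmetry $\vx\mapsto-\vx$ gives $\E[\one_H\vx\vx^T]=\mI/2$. By \eqref{eq:data}, the first term of \eqref{eq:e} has norm at most $\varepsilon\norm{\vh_1}$.

The integrand in the second term vanishes outside the wedge $A=\{\vw_1^T\vx\ge0\ge\vw_2^T\vx\}$, which has probability $\theta/(2\pi)$. Membership in $A$ depends only on the polar angle of the projection of $\vx$ onto a plane containing $\vw_1,\vw_2$. Given that angle, the second-moment matrix of $\vx$ has eigenvalues $2,0,1,\dots,1$. Thus $\norm{\E[\one_A\vx\vx^T]}\le\theta/\pi$, and \eqref{eq:data} gives $\norm{\En[\one_A\vx\vx^T]}\le(\theta+\varepsilon)/2$.

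Put $\bm\Delta=\vw_1/\norm{\vw_1}-\vw_2/\norm{\vw_2}$, so that $\norm{\bm\Delta}\le\theta$. On $A$ we have $\phi(-\vw_2^T\vx)\le\norm{\vw_2}\,\bm\Delta^T\vx$. By Cauchy--Schwarz, the inner product of the second term of \eqref{eq:e} with any unit vector $\vu$ is at most
\[
2v_2\norm{\vw_2}\,\En\bigl[\one_A|\bm\Delta^T\vx|\,|\vu^T\vx|\bigr]
\le2v_2\norm{\vw_2}\,\norm{\bm\Delta}\,\norm{\En[\one_A\vx\vx^T]}
\le(\theta+\varepsilon)\,\theta\,v_2\norm{\vw_2}.
\]
This proves the case $j=1$. The same argument applies to $j=2$, because $r(\vx)=\vh_2^T\vx+v_1\phi(\vw_1^T\vx)$ wherever $\phi'(-\vw_2^T\vx)\ne0$, and $\phi(\vw_1^T\vx)\le\norm{\vw_1}\,\bm\Delta^T\vx$ on $A$. \qed

\subsection{Proof of Invariance (Lemma~\ref{lem:stable})}
\paragraph{Step 1: The perturbation is small.}
On $\reg$ we have $\norm{\vh_j}\le2$, $|b_j|\le4\kappa^2$ and $(1-\kappa)v_j\le\norm{\vw_j}\le2v_j$. Since $v_j\norm{\vw_j}\le1+\norm{\vh_j}\le3$, it follows that $v_j\le2$ and $S\le16$.

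The angle $\theta_j$ between $\vw_j$ and $\va$ is acute, because $\va^T\vw_j\ge(1-\kappa)v_j$. Its sine is the distance from $\va$ to the line spanned by $\vw_j$. This line contains both $\vw_j/v_j$ and $v_j\vw_j$, so $\sin\theta_j\le\min(\kappa,\norm{\vh_j})$. Therefore $\theta\le\theta_1+\theta_2$ is both $O(\kappa)$ and $O(\norm{\vh_1}+\norm{\vh_2})$. Lemma~\ref{lem:interaction} now gives
\begin{equation}\label{eq:small}
\norm{\ve_j}=O(\kappa^2),\qquad
v_j\norm{\ve_j}\le\varepsilon v_j\norm{\vh_j}+O(\kappa)\,v_1v_2\bigl(\norm{\vh_1}+\norm{\vh_2}\bigr)=O(\kappa\sqrt S).
\end{equation}
In particular $v_j\norm{\vg_j}=O(\sqrt S)$. From here on we drop the index $j$.

\paragraph{Step 2: The cone is preserved and the weights grow.}
The last term of \eqref{eq:v} is $O(\eta\kappa v)$. So, for small $\kappa$,
\[
v^+\ge F(v):=(1+\eta/2-\eta v^2)\,v>0 .
\]
In \eqref{eq:q}, the matrix has norm $1-\eta v^2$ and the last term is $O(\eta\kappa^2v)$. Hence
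\[
\norm{\vq^+}\le\kappa\bigl(1-\eta v^2+O(\eta\kappa)\bigr)v\le\kappa F(v)\le\kappa v^+ .
\]
The function $F$ is increasing on $[0,2]$, since $\eta\le1/12$. Thus $v^+\ge F(\min(v,\frac12))\ge(1+\frac\eta4)\min(v,\frac12)$.

\paragraph{Step 3: The error decreases.}
We have $v^2\mI\preceq\mP\preceq5v^2\mI$. In \eqref{eq:h}, the term $\eta\mP\vg$ is therefore $O(\eta\sqrt S)$, and the last term is $O(\eta^2S)$. By \eqref{eq:small}, $|\vh^T\mP\ve|\le5\,(v\norm{\vh})(v\norm{\ve})=O(\kappa S)$. Squaring \eqref{eq:h} gives
\[
\norm{\vh^+}^2=\norm{\vh}^2-2\eta\,\vh^T\mP(\vh+\ve)+O(\eta^2S)
\le\norm{\vh}^2-2\eta v^2\norm{\vh}^2+O(\kappa\eta S).
\]
Summing over the two units yields $\err^+\le\err-(2-O(\kappa))\eta S\le\err-\eta S$.

\paragraph{Step 4: The decrease pays for the imbalance.}
By \eqref{eq:b} and $\eta\le\kappa^3$, we have $|b^+-b|=O(\eta^2S)\le\kappa^2\eta S$. Together with Step~3, this gives $\err^++|b^+|/\kappa^2\le\err+|b|/\kappa^2\le4$. All three conditions in \eqref{eq:region} are preserved. \qed

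\subsection{Proof of Alignment (Lemma~\ref{lem:align})}
Let $T_0$ be the first time at which $(1+\eta)^{T_0}\ge10/\kappa$. Then $(1+\eta)^{T_0}\le20/\kappa\le1/\sigma$, so $T_0\le\frac2\eta\ln\frac1\sigma$.

Put $\vp_j=(\vw_j,v_j)/\sigma$. Let $\mJ$ be the linear map $(\vw,v)\mapsto(v\va,\va^T\vw)$, which has norm one. By \eqref{eq:gd},
\begin{equation}\label{eq:power}
\norm{\vp_j^+-(\mI+\eta\mJ)\vp_j}\le\eta\,\norm{\vg_j+\va}\,\norm{\vp_j}.
\end{equation}
We compare $\vp_j^{(\tau)}$ with the exact power iteration
\[
(\mI+\eta\mJ)^\tau(\vz_j,1)=(\vz_j+\beta_\tau\va,\ \alpha_\tau),\qquad\text{where }\ \alpha_\tau\pm\beta_\tau=(1\pm\eta)^\tau .
\]
Note that $\alpha_\tau\ge1$. Let $D_\tau$ be the distance between the two vectors, maximized over $j$. By \eqref{eq:init}, $D_0\le\kappa^3$. We claim that $D_\tau\le1/2$ for all $\tau\le T_0$.

Suppose this holds at all times $s<\tau$. At each such time, $v_j\ge\sigma/2$ and $\vz_j^T\vw_j\ge\sigma/2$, so Lemma~\ref{lem:interaction} applies. Also $\norm{\vp_j}=O(1/\kappa)$, so $v_j\norm{\vw_j}=O(\sigma^2/\kappa^2)=O(\kappa^4)$ for both units. Using only $\theta\le\pi$, we obtain $\vg_j+\va=v_j\vw_j+\ve_j=O(\kappa^3)$. Now \eqref{eq:power} gives $D_{s+1}\le(1+\eta)D_s+O(\eta\kappa^2)$. Summing the geometric series,
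\[
D_\tau\le(1+\eta)^\tau\bigl(D_0+O(\kappa^2)\bigr)=O(\kappa)\le1/2 .
\]
The claim follows by induction.

At time $T_0$ we therefore have
\[
\frac{v_j}\sigma\ge\alpha_{T_0}-\frac12\ge\frac5\kappa-\frac12\ge\frac3\kappa,\qquad
\frac{\norm{\vq_j}}\sigma\le\norm{\vz_j}+(1-\eta)^{T_0}+2D_{T_0}\le3 .
\]
Thus $v_j\ge\sigma$ and $\norm{\vq_j}\le\kappa v_j$. Finally, $v_j^2$ and $\norm{\vw_j}^2$ are $O(\kappa^4)$, so $\err+|b_j|/\kappa^2=2+O(\kappa^2)\le4$. \qed

\subsection{Proof of Uniform Concentration (Lemma~\ref{lem:conc})}
Put $\gamma=\varepsilon/6$. Let $B$ range over the intersections of two halfspaces and their complements, and let $Q=(\vu^T\vx)^2$, where $\vu$ ranges over the unit vectors. Each set $B\cap\{Q>s\}$ with $s\ge0$ is one of two fixed Boolean combinations of four affine halfspaces. These sets therefore cut out at most $2(en/(d+1))^{4(d+1)}$ subsets from $n$ points. For $n\ge Cd$ with $C$ large, this number is at most $e^{n\gamma^4/64}$. Apply (F1) with $t=\gamma^2$ and (F2) with $t=\gamma\sqrt n/6\ge\sqrt d$. Except with probability $9e^{-cn}$, we get
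\[
\Pn(B\cap\{Q>s\})\ge\Pb(B\cap\{Q>s\})-\gamma^2
\quad\text{and}\quad \En Q\le1+\gamma
\qquad\text{for all }B,\vu,s .
\]
Integrate the first inequality over $0\le s\le1/\gamma$. Since $Q-1/\gamma\le\gamma Q^2/4$ and $\E Q^2=3$,
\[
\En[\one_BQ]\ge\E[\one_B\min(Q,1/\gamma)]-\gamma\ge\E[\one_BQ]-2\gamma .
\]
This lower bound, applied to $B^c$, gives the upper bound:
\[
\En[\one_BQ]=\En Q-\En[\one_{B^c}Q]\le1+\gamma-\E[\one_{B^c}Q]+2\gamma=\E[\one_BQ]+3\gamma .
\]
Taking the supremum over $\vu$ proves \eqref{eq:data}.

For \eqref{eq:init}, write $\vw_j^{(0)}/\sigma=\lambda_j\va+\rho_j\vz_j$, where $\rho_j\ge0$ and $\vz_j\perp\va$ is a unit vector. Then $\lambda_j\sim\mathcal N(0,1/d)$, $d\rho_j^2\sim\chi^2_{d-1}$ and $d(v_j^{(0)}/\sigma)^2\sim\chi_d^2$. By (F3) and a union bound, $|\lambda_j|$, $|\rho_j-1|$ and $|v_j^{(0)}/\sigma-1|$ are all at most $\varepsilon/2$, except with probability $Ce^{-cd}$. \qed

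\section{Proof of the Main Theorem}\label{app:main}
We use the normalization of Section~\ref{sec:notation} and work on the event of Lemma~\ref{lem:conc}. By Lemma~\ref{lem:align}, the weights lie in $\reg$ at a time $T_0\le\frac2\eta\ln\frac1\sigma$, with $v_1,v_2\ge\sigma$. By Lemma~\ref{lem:stable}, they stay in $\reg$, and for all $\tau\ge T_0$,
\[
\err^{(\tau)}\le4,\qquad v_j^{(\tau)}\ge\min\bigl(\tfrac12,\ \sigma(1+\eta/4)^{\tau-T_0}\bigr).
\]
Since $T=\lceil\frac7\eta\ln\frac1\sigma\rceil$, we have $T-T_0\ge\frac5\eta\ln\frac1\sigma$. As $\ln(1+\eta/4)\ge\eta/5$, both output weights are at least $1/2$ at every time $\tau\ge T$. At these times $S\ge\err/4$, so Lemma~\ref{lem:stable} gives
\[
\err^{(\tau+1)}\le(1-\eta/4)\,\err^{(\tau)}=(1-\bar\mu/8)\,\err^{(\tau)} .
\]
Iterating this inequality and undoing the normalization proves Theorem~\ref{thm:main}. \qed

\end{document}
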